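# The Price of Nonnegativity in Subspace Learning: From Orthogonal Feature Selection to PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix factorization models for feature selection approximate a data matrix $X$ by $XWH$, where $W\in\mathbb R^{d\times k}$ is nonnegative. Some models also require $W$ to be orthogonal, and others drop this requirement. We determine what the requirement costs, and how the cost decays as it is relaxed. With orthogonality, the worst-case ratio of the reconstruction error to that of PCA is exactly $k+1$. Without it, the ratio is exactly $1+1/k$. If $W$ may have condition number $\kappa$, the ratio exceeds one by
$$\frac1k+\min\Big\{k,\sqrt{k/(\kappa^2-1)}\Big\}$$
up to logarithmic factors, for every $\kappa$. For $\kappa\ge2$ we also determine the ratio for each number $d$ of features, again up to logarithmic factors. The upper bounds are constructive. The main lower bound rests on a martingale rounding argument, which shows that a well-conditioned nonnegative transformation has a short description.

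## 1. Introduction

Principal component analysis (PCA) reconstructs data optimally, but its components mix features with both signs. Feature selection is easier to interpret and less accurate. Models with a nonnegative transformation matrix lie between the two.

The MFFS model of Wang *et al.* [2] minimizes $\|X-XWH\|_F^2$ under constraints that include $W\ge0$ and $W^\top W=I$. The GLoSS model of Zhou *et al.* [1] keeps $W\ge0$ and removes orthogonality, which its authors regard as restrictive. They support the choice by experiments. This leaves open how much accuracy nonnegativity costs, and how much orthogonality must be given up to recover it. We answer both questions in the worst case.

Our contributions are the following.

1. We determine the trade-off between accuracy and conditioning over its whole range, up to logarithmic factors, and its two endpoints exactly. In particular, a ratio $1+\varepsilon$ with $1/k\ll\varepsilon\le1$ needs, and is attained with, condition number about $\sqrt k/\varepsilon$.
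2. We determine the effect of the number of features. At condition number $2$, up to logarithmic factors, the ratio is $\sqrt k$ for $d=k+\sqrt k$, is $k^{1/3}$ for $d=2k$, and is constant for $d\ge k^2$. At condition number $1$ it is $k+1$ for every $d$.
3. We give two constructions that attain these bounds on every data matrix.
4. We prove lower bounds that apply to every feasible $W$, dense or sparse, however it is computed.

#### Organization and notation

Sect. 2 discusses earlier work. Sect. 3 formulates the problem and states the results. Sect. 4 gives the constructions and analyzes their optimality, and Sect. 5 concludes. The two longer lower-bound proofs are in the appendices.

**Table 1.** Notation

| Notation | Description |
|---|---|
| $d,\ k,\ t$ | Number of features, subspace dimension, and $t=d-k\ge1$ |
| $\kappa,\ \tau$ | Allowed condition number, and $\tau=\sqrt{\kappa^2-1}$ |
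| $L,\ L_d$ | $\ln(2k)$ and $\ln(2d)$ |
| $A_S,\ A_i$ | Columns of $A$ indexed by $S$, and column $i$ |
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_F,\ \Vert\cdot\Vert_*$ | Spectral or Euclidean, Frobenius, and nuclear norms |
| $\mathbf 1,\ e_i$ | All-ones vector and coordinate vectors |
| $c,\ C$ | Positive absolute constants, which may vary |
| $a\lesssim b$ | $a\le Cb$ |

## 2. Related Studies

#### Column selection and sparse encoders

Selecting $k$ features has worst-case ratio exactly $k+1$ [4]. Simple algorithms attaining this ratio appear in [5, 6]. Ratio $1+\varepsilon$ is attained by $k$ signed combinations of $O(k/\varepsilon)$ features [7, 8]. When signs are free and only the total support is limited, conditioning is not an issue, because one can orthonormalize $W$. This step destroys nonnegativity.

#### Nonnegative subspace learning

Nonnegative orthogonal columns have disjoint supports, and for this reason Zass and Shashua [3] replaced orthogonality by a penalty. Asteris *et al.* [9] approximate the best nonnegative orthogonal solution up to an additive error. At the other extreme, Gillis and Kumar [10] showed that one extra component suffices to make one factor nonnegative, by adding large multiples of a positive vector. We use their shift, and must control its size without an extra component. We know of no earlier worst-case comparison with PCA as a function of the condition number.

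#### Other related works

Our first construction starts from a variant of regularized volume sampling [12]. Our rounding argument is a nonlinear version of Maurey's empirical method [13]. We use standard Gaussian estimates from [16] and the following three facts.

* **(F1)** [18] If $\xi$ is uniform on the unit sphere of $\mathbb R^j$, then $\Pr(|\xi_1|>x)\le2e^{-jx^2/2}$.
* **(F2)** (Kashin–Tzafriri; see [15]) If $A$ has $p\ge4k$ columns, some set $S$ of $k$ columns satisfies $\|A_S\|\lesssim\sqrt{k/p}\,\|A\|+\|A\|_F/\sqrt p$.
* **(F3)** (Szarek [14]) For $1\le J\le k/2$, the $J$-th smallest singular value of a $k\times k$ standard Gaussian matrix is at most $CJ/\sqrt k$ with probability at least $1-Ce^{-cJ^2}$.

## 3. The Framework of Conditioned Nonnegative Subspace Learning

### 3.1 A Generic Formulation

Let $X\in\mathbb R^{n\times d}$ have rank greater than $k$, and let $X_k$ be a best rank-$k$ approximation. Put
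$$\ell(W)=\min_H\|X-XWH\|_F^2,\qquad \mathrm{OPT}=\|X-X_k\|_F^2 .$$
Since $\ell$ is invariant under scaling of $W$, we use the feasible set
$$\mathcal W(\kappa)=\{W\in\mathbb R_+^{d\times k}:\ I\preceq W^\top W\preceq\kappa^2I\}.$$
The *price of nonnegativity* is
$$\rho(k,d,\kappa)=\sup_X\ \inf_{W\in\mathcal W(\kappa)}\frac{\ell(W)}{\mathrm{OPT}},\qquad \rho(k,\kappa)=\sup_d\rho(k,d,\kappa).$$

The case $\kappa=1$ is the MFFS constraint on $W$. That model also requires $H\ge0$, which can only increase the error. The case $\kappa=\infty$ corresponds to GLoSS. Its penalties vanish along $(\delta W,H/\delta)$ as $\delta\to0$, a known effect of regularizing only one factor [11], so they do not change its infimum.

### 3.2 Main Results

**Theorem 1 (Fixed number of features).** *Let*
$$\Psi(x)=1+\min\Big\{\frac tx,\ \Big(\frac{k^2}{xt}\Big)^{1/3}\Big\}.$$
*For all $d>k\ge1$ and $1<\kappa<\infty$,*
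$$c\,\Psi(\kappa^2L_d)\le\rho(k,d,\kappa)\le C\,\Psi(\tau^2/L_d).$$
*Moreover, $\rho(k,d,1)=k+1$.*

**Theorem 2 (The whole trade-off).** *Let $\varphi=1/k+\min\{k,\sqrt k/\tau\}$. For all $k\ge1$ and $1\le\kappa\le\infty$,*
$$\frac{c\,\varphi}{L}\le\rho(k,\kappa)-1\le C\sqrt L\,\varphi .$$
*Moreover, $\rho(k,\infty)=1+1/k$.*

### 3.3 Interpolation Form

Let $V\in\mathbb R^{k\times d}$ have orthonormal rows, and let $N\in\mathbb R^{t\times d}$ complete it to an orthogonal matrix. Put $E=X(I-V^\top V)$. When $VW$ is invertible, define
$$Z=(VW)^{-1}V,\qquad Q=I-WZ,\qquad \Phi=EW(VW)^{-1}.$$
For fixed $V$, the matrix $Q$ depends only on the range of $W$. Since $VQ=0$ and $EV^\top=0$, we have the standard bound (cf. [7, Lemma 3.1])
$$\ell(W)\le\|EQ\|_F^2=\|E-\Phi V\|_F^2=\|E\|_F^2+\|\Phi\|_F^2.\tag{1}$$
The following converse is used for all lower bounds.

**Lemma 1.** *Let $E\ne0$ be any matrix with $EV^\top=0$. Suppose that $\|EQ\|_F^2\ge r\|E\|_F^2$ for every $W\in\mathcal W(\kappa)$ with $VW$ invertible. Then $\rho(k,d,\kappa)\ge r$.*

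*Proof.* Normalize $\|E\|_F=1$, and let $X$ consist of $V/\delta$ stacked on $E$. For small $\delta$ we have $\mathrm{OPT}=1$. Given $r'>\rho(k,d,\kappa)$, choose feasible $W,H$ with $\|X-XWH\|_F^2\le r'$.

Then $\|V-VWH\|\le\delta\sqrt{r'}<1$, so $VW$ is invertible. From $EWH=\Phi VWH$ we obtain
$$\|E-\Phi V\|_F\le\sqrt{r'}+\delta\sqrt{r'}\,\|\Phi\|_F .$$
Since $\|\Phi\|_F\le\|E-\Phi V\|_F$, this gives $(1-\delta\sqrt{r'})^2r\le r'$. Let $\delta\to0$. ∎

### 3.4 Extensions

The upper bounds also cover a locality-weighted reconstruction error. For a graph Laplacian $\mathcal L$ on the samples and a residual $R=X-XWH$, this error is $\|R\|_F^2+\operatorname{Tr}(R^\top\mathcal LR)$. It suffices to replace $X$ by $(I+\mathcal L)^{1/2}X$. The benchmark becomes the best rank-$k$ approximation for the same error.

## 4. Solving the Conditioned Model

### 4.1 Perturbing a Selection Matrix

The first construction selects $k$ features and then repairs the few directions in which they are nearly dependent. A random rotation makes the entries of the repair small, so a small rank-one shift makes them nonnegative.

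By perturbing the leading right singular vectors, choose $V$ with all $k\times k$ minors nonzero and $\|E\|_F^2\le2\,\mathrm{OPT}$. Fix $0<\mu\le k/t$, and put
$$\gamma^2=\frac{\mu}{1+\mu},\qquad m=\min\{t,\,3\sqrt{\mu tk}\}.$$
For a set $S$ of $k$ features with complement $\bar S$, define
$$B=V_S^{-1}V_{\bar S},\qquad R=X_{\bar S}-X_SB,\qquad K=\mu I+N_{\bar S}N_{\bar S}^\top,$$
$$f=\operatorname{Tr}\big[R(I+\gamma^2B^\top B)^{-1}R^\top\big].$$
Let $j$ be the number of singular values of $B$ that are at least $2/\gamma$. In block matrices, the coordinates of $S$ come first.

**Lemma 2.** *Draw $S$ with probability proportional to $\det K$. With probability at least $1/2$,*
$$f\le4\Big(1+\frac m{\mu t}\Big)\|E\|_F^2\qquad\text{and}\qquad j\le5m.\tag{2}$$

*Proof.* Both $\binom{-B}{I}$ and $N^\top$ span $\ker V$, so $\binom{-B}{I}=N^\top N_{\bar S}^{-\top}$. Therefore
$$R=XN^\top N_{\bar S}^{-\top},\qquad I+\gamma^2B^\top B=\frac{N_{\bar S}^{-1}KN_{\bar S}^{-\top}}{1+\mu}.$$
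It follows that
$$f=(1+\mu)\operatorname{Tr}(XN^\top K^{-1}NX^\top),\qquad 
\tfrac45j\le\operatorname{Tr}\big[\gamma^2B(I+\gamma^2B^\top B)^{-1}B^\top\big]\le\mu\operatorname{Tr}K^{-1}.\tag{3}$$

For symmetric $\Theta\in\mathbb R^{t\times t}$, let $s_i(\Theta)$ be the $i$-th elementary symmetric function of its eigenvalues. We claim that
$$\sum_S\det(\Theta+N_{\bar S}N_{\bar S}^\top)=\sum_{i=0}^t\binom{k+i}{i}s_i(\Theta).$$
Rotate $N$ so that $\Theta$ is diagonal, and expand in the entries of $\Theta$. By Cauchy–Binet, the squared maximal minors of any $t-i$ rows of $N$ sum to one. Each set of $t-i$ columns lies in $\binom{k+i}{i}$ sets $\bar S$. This proves the claim.

Differentiating at $\Theta=\mu I$ gives
$$\mathbb EK^{-1}=\frac{\bar m}{\mu t}I,$$
where $\bar m\le t$ is the mean of $i$ under the weights $a_i=\binom{k+i}{i}\binom ti\mu^i$. Summing the identity $(i+1)^2a_{i+1}=\mu(k+i+1)(t-i)a_i$ and using Jensen's inequality yields
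$$\bar m^2\le\mu t(k+1+\bar m).$$
As $\mu t\le k$, we get $\bar m\le m$.

Now (3) and $\|XN^\top\|_F=\|E\|_F$ give $\mathbb Ef\le(1+m/(\mu t))\|E\|_F^2$ and $\mathbb Ej\le5m/4$. Apply Markov's inequality twice. ∎

The next lemma keeps the shift away from a singularity.

**Lemma 3.** *Given a scalar $\alpha$, a vector $x$, and a nonnegative unit vector $y_0$, there is $y\ge y_0$ with $\|y\|\le2$ and $|\alpha+x^\top y|\ge\|x\|/3$.*

*Proof.* Assume $x\neq0$. Normalizing the larger of the positive and negative parts of $x$ gives a nonnegative unit vector $z$ with $|x^\top z|\ge\|x\|/\sqrt2$. One of $y_0$ and $y_0+z$ works. ∎

> **Algorithm 1: Shifted selection**
>
> 1. Draw $S$ as in Lemma 2 until (2) holds. If $j=0$, return $W=\binom I0$.
> 2. Let $\Sigma$ contain the $j$ largest singular values of $B$. Let $P_1\in\mathbb R^{k\times j}$ and $P_2\in\mathbb R^{t\times j}$ contain the corresponding left and right singular vectors.
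> 3. Let $b_0$ and $a_0$ list the row norms of $P_1/\sqrt j$ and $P_2/\sqrt j$. Put $\lambda=\gamma\sqrt{2j\ln(4tk)}$.
> 4. Draw a uniform orthogonal $O\in\mathbb R^{j\times j}$ until $T_0=\gamma P_2OP_1^\top$ satisfies $|T_0|\le\lambda a_0b_0^\top$ entrywise. Put $A=I+T_0B$.
> 5. Choose $b\ge b_0$ with $\|b\|\le2$ such that $g^\top=b^\top BA^{-1}$ satisfies $\|g\|\ge2/9$.
> 6. Choose $a\ge a_0$ with $\|a\|\le2$ such that $\delta=1+\lambda g^\top a$ satisfies $|\delta|\ge\lambda\|g\|/3$.
> 7. Return $W=\binom IT$, where $T=T_0+\lambda ab^\top$.

**Proposition 1.** *Algorithm 1 is well defined. Its output is nonnegative and satisfies*
$$I\preceq W^\top W\preceq(1+C\mu mL_d)I,\qquad \ell(W)\lesssim\Big(1+\frac m{\mu t}\Big)\mathrm{OPT}.$$

*Proof.* If $j=0$, then $\ell(W)\le\|R\|_F^2\le5f$. Assume $j\ge1$. By (F1) and a union bound over the $tk$ entries, each trial in step 4 succeeds with probability at least $1/2$.

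Factor $A=M\Gamma$ as follows. On the range of $P_2$, in the basis given by its columns, set $\Gamma=\gamma\Sigma$ and $M=O+(\gamma\Sigma)^{-1}$. On the orthogonal complement, both are the identity. The singular values of $M$ lie in $[1/2,3/2]$, and $\Gamma^2\succeq(I+\gamma^2B^\top B)/5$. Hence, with $\tilde R=RA^{-1}$,
$$\|\tilde R\|_F^2\le20f,\qquad \|BA^{-1}\|\ge\frac2{3\gamma}\ge\frac23.\tag{4}$$

For step 5, apply Lemma 3 with $\alpha=0$ and $x=BA^{-1}w$, where $w$ is a top right singular vector of $BA^{-1}$. For step 6, apply it with $\alpha=1$ and $x=\lambda g$.

Step 4 gives $T\ge0$. Also $\|T\|\le\gamma+4\lambda\le5\lambda$ and $\lambda^2\lesssim\mu mL_d$. This proves the bounds on $W^\top W=I+T^\top T$.

It remains to bound the error. Since $I+TB=(I+\lambda ag^\top)A$ is invertible, we may set
$$Y=R(I+TB)^{-1}=\tilde R\,(I-\lambda ag^\top/\delta).$$
The equation $Y(I+TB)=R$ implies
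$$X-Y[-T,\ I]=(X_S+YT)[I,\ B].$$
Multiplying by $W$ gives $XW=(X_S+YT)(I+BT)$, and $I+BT$ is invertible. The columns of $X-Y[-T,I]$ therefore lie in the range of $XW$, so
$$\ell(W)\le\|Y\|_F^2+\|YT\|_F^2 .$$
Step 6 gives $\|Y\|_F\le7\|\tilde R\|_F$. Since $Ya=\tilde Ra/\delta$,
$$\|YT\|_F\le\gamma\|Y\|_F+\frac{4\lambda}{|\delta|}\|\tilde R\|_F\le61\|\tilde R\|_F .$$
Now use (4) and (2). ∎

**Proof of the upper bound in Theorem 1.** Put $x=\tau^2/(CL_d)$, with $C$ from Proposition 1, and take
$$\mu=\min\Big\{\frac kt,\ \max\Big\{\frac xt,\ \Big(\frac{x^2}{9tk}\Big)^{1/3}\Big\}\Big\}.$$
Then $\mu m\le x$, so the output belongs to $\mathcal W(\kappa)$. Moreover,
$$\frac m{\mu t}=\min\Big\{\frac1\mu,\ 3\sqrt{\frac k{\mu t}}\Big\}\lesssim\Psi(x)\lesssim\Psi(\tau^2/L_d).\qquad∎$$

### 4.2 Perturbing the Principal Components

Algorithm 1 loses a constant factor. To approach ratio one, we start from PCA instead.

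**Proposition 2.** *For every $X$ and $1/k\le\varepsilon\le1$, there is $W\ge0$ with condition number at most $C\sqrt{kL}/\varepsilon$ and $\ell(W)\le(1+144\varepsilon)\mathrm{OPT}$.*

*Proof.* For $k=1$, select one feature as in [4]. Let $k\ge2$, take the exact leading right singular vectors for $V$, and normalize $\|E\|_F=1$.

*The shift.* The features with $\|V_i\|^2\ge k/(2d)$ contribute at least $k/2$ to $\sum_i\|V_i\|^2=k$. One of them, say $p$, therefore has $\|E_p\|^2\le2\|V_p\|^2/k$. Put
$$y_i=4\sqrt{L/k}\,\|V_i\|,\qquad \lambda=\frac{2\|y\|}{\sqrt\varepsilon\,\|V_p\|},\qquad z=y+\lambda e_p .$$
Here $\|y\|=4\sqrt L$. We obtain
$$\|Vz\|\ge\frac{\lambda\|V_p\|}2\ge1,\qquad \frac{\|Ez\|}{\|Vz\|}\le\sqrt\varepsilon+2\sqrt{2/k}\le4\sqrt\varepsilon.$$

*The rotation.* Let $O$ be a uniformly random isometry from $\mathbf 1^\perp\subset\mathbb R^k$ onto $(Vz)^\perp$, extended by $O\mathbf 1=0$. Let $\Delta\ge0$ be the entrywise negative part of $V^\top O+y\mathbf 1^\top$. By (F1),
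$$\mathbb E\Delta_{il}^2\le\frac{\|V_i\|^2}k\int_0^\infty4s\,e^{-(4\sqrt L+s)^2/4}\,ds\le\frac{8e^{-4L}\|V_i\|^2}k .$$
Fix $O$ with $\|\Delta\|_F^2\le1/(2k^3)\le\min\{1/16,\varepsilon\}$.

*Improving the conditioning.* Suppose $d\ge16k$. At least $d/4$ features other than $p$ have $\|E_i\|^2\le2/d$. By (F2), some $k$ of them form a set $S$ with $\|V_S\|\le C_1\sqrt{k/d}$, where $C_1\ge1$ is absolute. Put $\sigma=\sqrt{\varepsilon d/k}/(4C_1)$. If $d<16k$, put $\sigma=0$ and take any $k$-set $S$ avoiding $p$. In both cases, $\sigma\|V_S\|\le1/4$ and $\sigma\|E_S\|_F\le\sqrt\varepsilon$. Define
$$W=V^\top O+z\mathbf 1^\top+\Delta+\sigma I_S\ \ge0 .$$

*The error.* The matrix $A=O+Vz\mathbf 1^\top$ has all singular values at least one, and $\|\mathbf 1^\top A^{-1}\|=1/\|Vz\|$. Also $\|VW-A\|\le1/2$. Thus
$$\|\Phi\|_F\le2\|EWA^{-1}\|_F\le2\Big(\frac{\|Ez\|}{\|Vz\|}+\|\Delta\|_F+\sigma\|E_S\|_F\Big)\le12\sqrt\varepsilon,$$
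and (1) gives the error bound.

*The condition number.* First, $\sigma_{\min}(W)\ge\sigma_{\min}(VW)\ge1/2$. Next let $W'=z\mathbf 1^\top+\sigma I_S$, so that $\|W-W'\|\le5/4$. Since $\|z_S\|\le\|y\|\le z_p$, every unit vector $u$ satisfies
$$\sigma\le\|(W'u)_S\|+|(W'u)_p|\le\sqrt2\,\|W'u\| .$$
Together these bounds give $\sigma_{\min}(W)\gtrsim1+\sigma\gtrsim\sqrt{\varepsilon d/k}$. Finally,
$$\|W\|\le\tfrac54+\sigma+2\lambda\sqrt k\lesssim1+\sigma+\sqrt{Ld/\varepsilon}.$$
Dividing proves the claim. ∎

**Proof of the upper bounds in Theorem 2.** A minimum is at most a weighted geometric mean, so
$$\Psi(x)-1\le\Big(\frac tx\Big)^{1/4}\Big(\frac{k^2}{xt}\Big)^{1/4}=\sqrt{k/x}.\tag{5}$$
For $t\le k^3$ we have $L_d\lesssim L$. For $t>k^3$ we have $k^2L_d/t\lesssim L/k$, and we use the second term of the minimum. In both cases Theorem 1 gives
$$\rho(k,d,\kappa)\lesssim1+\sqrt{kL}/\tau .$$
Also $\rho\le k+1$ by [4]. These bounds prove the claim when $\kappa\le C\sqrt{kL}$. For larger $\kappa$, use Proposition 2 with $\varepsilon=\max\{1/k,\,C\sqrt{kL}/\kappa\}$.

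For $\kappa=\infty$, choose $p$ with $V_p\ne0$ and $\|E_p\|^2/\|V_p\|^2\le\mathrm{OPT}/k$, as in the first step of [5]. Put $z=e_p+\delta\mathbf 1$ for small $\delta>0$, and let $O$ be any isometry of the kind used above. Then $W=V^\top O+\lambda z\mathbf 1^\top$ is nonnegative for large $\lambda$, and $\|\Phi\|_F=\|Ez\|/\|Vz\|$. Letting $\delta\to0$ gives $\rho(k,\infty)\le1+1/k$. ∎

### 4.3 Complexity Analysis

Given the required singular value decompositions, both constructions take an expected polynomial number of arithmetic operations. In Algorithm 1, $\bar S$ is a fixed-size determinantal sample with kernel $\mu I+N^\top N$, which can be drawn in polynomial time [17]. The selection in (F2) is constructive [15]. In Proposition 2, replacing the constant $4$ in $y$ by $8$ makes a random $O$ succeed with probability at least $1/2$ and affects only constants.

### 4.4 Optimality Analysis

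The two endpoints have explicit extremal instances.

*Orthogonal transformations.* Take $d=k+1$ and $E=N=\mathbf 1^\top/\sqrt d$. The columns of $W\in\mathcal W(1)$ have disjoint nonempty supports. A unit normal $u$ to their span is therefore a signed coordinate vector, or has exactly two nonzero entries, of opposite signs. In either case $|\mathbf 1^\top u|\le1$. When $VW$ is invertible, $NQ=u^\top/(Nu)$, so $\|NQ\|^2\ge k+1$.

For larger $d$, pad $V$ and $E$ with zero columns. If $VW$ is invertible, the first $k+1$ rows of $W$ still form nonzero, disjointly supported columns, and the same bound holds. Lemma 1 and [4] give $\rho(k,d,1)=k+1$.

*Unrestricted transformations.* Take $V=[I,-I]/\sqrt2$ and $E=\mathbf 1^\top/\sqrt{2k}$. A nonzero column $w\ge0$ of $W$ satisfies
$$\frac{\mathbf 1^\top w}{\sqrt{2k}}=\Phi Vw\le\|\Phi\|\,\frac{\mathbf 1^\top w}{\sqrt2}.$$
Thus $\|\Phi\|^2\ge1/k$, and $\rho(k,\kappa)\ge1+1/k$ for every $\kappa$.

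The lower bound in Theorem 1 and the next proposition are proved in Appendix A. Proposition 4 is proved in Appendix B.

**Proposition 3.** *For every $\kappa\ge1$, we have $\rho(k,\kappa)\gtrsim\psi/L$, where $\psi=\min\{k,\sqrt k/\tau\}$.*

**Proposition 4.** *For every $\kappa\ge1$, we have $\rho(k,\kappa)-1\gtrsim\min\{1,\sqrt k/(\kappa L)\}$.*

**Proof of the lower bound in Theorem 2.** We already have $\rho-1\ge1/k$, so it suffices to show $\rho-1\gtrsim\psi/L$. If $\psi/L$ exceeds a large constant, this follows from Proposition 3. Otherwise it follows from Proposition 4, because $\sqrt k/(\kappa L)\gtrsim\psi/L$ when $\tau\ge1$, and $\sqrt k/(\kappa L)\gtrsim1$ when $\tau\le1$. ∎

## 5. Conclusions

Nonnegativity alone costs a factor $1+1/k$, and orthogonality alone costs nothing. Imposed together, they are no better in the worst case than selecting $k$ features. Theorems 1 and 2 describe the transition between these cases. They support the decision in [1] to relax orthogonality, and they quantify the ill-conditioning that high accuracy requires.

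Logarithmic gaps remain, and for $\kappa$ close to one our bounds match only in the worst case over $d$. The results concern reconstruction error and make no claim about clustering accuracy.

## Appendix A. Proofs of the Lower Bound in Theorem 1 and of Proposition 3

Throughout this appendix $E=N$, so $\|E\|_F^2=t$ and $\|EQ\|_F=\|Q\|_F$. We round every accurate transformation into a small family that does not depend on $V$. A random $V$ then defeats the whole family.

### A.1 Rounding

**Lemma 4.** *Let $VW$ be invertible, and let $W=D+F+\Omega$, where the summands are nonnegative and have disjoint supports. Suppose $F$ has at most $q$ nonzero entries. Let*
$$\zeta\ge\max\{1,\|Z\|_F\},\qquad \nu\ge1+q+\|\Omega\|^2\zeta^2+\|\Omega\|_F\,\zeta .$$
*Then there is $\widetilde W$, with $V\widetilde W$ invertible, such that:*

1. *$\|\widetilde Q\|_F^2\le20\|Q\|_F^2$;*
2. *$\widetilde W-D$ has at most $C\nu$ nonzero entries;*
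3. *these entries lie in $[0,\|W\|+d]$ and are multiples of the largest power of two not exceeding $1/(340\zeta\sqrt\nu)$.*

*Proof.* We round the nonzero entries of $F+\Omega$ one at a time, in a fixed order. Write $Q',Z'$ for the current matrices, and put
$$Y=\begin{pmatrix}Q'/\|Q\|_F\\ Z'/\zeta\end{pmatrix},\qquad\theta=\frac1{8\sqrt\nu}.$$
Initially $\|Y\|_F^2\le2$.

*One step.* Suppose the next entry is $(i,l)$, with value $w$. Let $a=\|Ye_i\|$ and $z=\|e_l^\top Z'\|$. Let $h$ be the largest power of two satisfying
$$\frac1h\ge\frac{az}\theta+2|Z'_{li}|+\frac1d.\tag{6}$$
By the Sherman–Morrison formula, adding $x\in[-h,h]$ to this entry preserves invertibility and replaces $Y$ by
$$Y-\chi\,Ye_ie_l^\top Z',\qquad \chi=\frac{x}{1+xZ'_{li}}.$$
For $x\ne0$ we have $2/3\le\chi/x\le2$.

If $w$ is a multiple of $h$, leave it unchanged. Otherwise move it to one of the two adjacent multiples of $h$, with probabilities chosen so that $\mathbb E\chi=0$. This makes $Y$ an exact martingale.

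If the two possible values are $\chi_-<0<\chi_+$, then $\mathbb E\chi^2=\chi_+|\chi_-|\le4h\min\{h,w\}$. Hence the conditional expected increase of $\|Y\|_F^2$ is at most
$$4\min\{\theta^2,\ \theta waz\}.$$
The rounded entry is nonzero with conditional probability at most $3w/h$.

*Summing the steps.* Let $\widetilde Y,\widetilde Z$ be the final matrices. The process has finitely many outcomes, so $s=\mathbb E\|\widetilde Y\|_F^2$ is finite. Define nonnegative vectors $\bar a,\bar z$ by
$$\bar a_i^2=\mathbb E\|\widetilde Ye_i\|^2,\qquad\bar z_l^2=\mathbb E\|e_l^\top\widetilde Z\|^2 .$$
Then $\|\bar a\|^2=s$ and $\|\bar z\|^2\le\zeta^2s$.

Squared norms of martingales are submartingales. At the step for $(i,l)$, Cauchy–Schwarz therefore gives $\mathbb E(az)\le\bar a_i\bar z_l$ and $\mathbb E|Z'_{li}|\le(\mathbb E\widetilde Z_{li}^2)^{1/2}$. Because $\Omega$ is nonnegative, its spectral norm controls the resulting sum:
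$$\sum_{i,l}\Omega_{il}\,\mathbb E(az)\le\bar a^\top\Omega\,\bar z\le\|\Omega\|\zeta s\le\sqrt\nu\,s .$$
Consequently
$$s\le2+4q\theta^2+4\theta\sqrt\nu\,s\le2+\tfrac1{16}+\tfrac s2,$$
so $s\le5$.

Since $1/h$ is at most twice the right side of (6), the expected number of nonzero rounded entries is at most
$$q+6\big(40\nu+\sqrt5\,\zeta\|\Omega\|_F+\|\Omega\|_F\big)\lesssim\nu .$$
By the inequalities of Markov and Doob, some outcome has at most $C\nu$ such entries and satisfies $\|Y\|_F^2\le20$ throughout. This gives the first two claims. For that outcome, every step has $1/d\le1/h\le340\zeta\sqrt\nu$, which gives the third. ∎

Fix $D$, $\nu$, $\zeta$ and an upper bound on $\|W\|$, with the last three bounded by a fixed polynomial in $d$. The possible matrices $\widetilde W$ then lie in a family of size $\exp(C\nu L_d)$ that does not depend on $V$.

We also note that if $W^\top W\succeq I$ and $\|Q\|_F^2\le rt$, then
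$$\|Z\|_F^2\le\|WZ\|_F^2=k+\|\Phi\|_F^2\le k+rt.\tag{7}$$

### A.2 A Random Subspace Defeats a Small Family

**Lemma 5.** *For every $C_0$ there is $c_0>0$ with the following property. Let $r,\nu\ge1$, and let $\mathcal F$ be a family of at most $\exp(C_0\nu L_d)$ matrices in $\mathbb R^{d\times k}$. If*
$$\nu L_d\le c_0\,\frac kr\,\min\Big\{\frac kr,\ t\Big\},\tag{8}$$
*then there is $V$ such that $\|Q\|_F^2>20rt$ for all $W\in\mathcal F$ with $VW$ invertible.*

*Proof.* Choose $V$ uniformly, and fix $W$ of rank $k$. By rotation invariance, we may take $W=\binom I0$ and let the row space of $V$ be that of a Gaussian matrix $[G_1,G_2]$, where $G_1$ is $k\times k$. Then
$$\|Q\|_F^2=t+\|G_1^{-1}G_2\|_F^2 .$$

Let $1\le J\le k/2$, and project $G_2$ onto the $J$ lowest left singular directions of $G_1$. The squared norm of the projection is $\chi^2_{Jt}$-distributed, so it is at least $Jt/2$ except with probability $e^{-Jt/16}$. Together with (F3), this gives
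$$\Pr\big(\|Q\|_F^2\le c_1tk/J\big)\le Ce^{-cJ\min\{J,t\}}$$
for an absolute constant $c_1>0$.

Take $J=\lfloor c_2k/r\rfloor$, where $c_2=\min\{1/2,c_1/20\}$. For small $c_0$, condition (8) forces $k/r$ to be large, so $J\ge c_2k/(2r)\ge1$. It also makes the union bound over $\mathcal F$ less than one. ∎

### A.3 The Lower Bound in Theorem 1

Let $x=\kappa^2L_d$ and $r=\eta(\Psi(x)-1)$, where $\eta<1$ is a small absolute constant. Since $\rho\ge1$, it suffices to prove $\rho(k,d,\kappa)\ge r$ when $r\ge1$. By the definition of $\Psi$ and (5),
$$r\le\eta t/x,\qquad r^3\le\eta k^2/(xt),\qquad r^2\le\eta k/x.\tag{9}$$
In particular, $r\le d$ and $\kappa\le d$.

Suppose $W\in\mathcal W(\kappa)$ has $\|Q\|_F^2\le rt$. By (7), Lemma 4 applies with
$$D=F=0,\qquad \zeta^2=k+rt,\qquad \nu=3\kappa^2\zeta^2 .$$
By (9), each of $xk$ and $xrt$ is at most $\eta(k/r)\min\{k/r,t\}$. Since $\nu L_d=3(xk+xrt)$, condition (8) holds for small $\eta$.

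For the matrix $V$ given by Lemma 5, no such $W$ can exist, because its rounding would have $\|\widetilde Q\|_F^2\le20rt$. Lemma 1 completes the proof. ∎

### A.4 Proof of Proposition 3

Suppose first that $\tau\ge1/10$, so that $\kappa\lesssim\tau$. If $\kappa\ge\sqrt k$, the claim follows from $\rho\ge1$. Otherwise it follows from Theorem 1 with $t=\lceil\kappa\sqrt k\rceil\le k$.

Now let $\tau<1/10$. Put
$$t=\max\{1,\lceil\tau\sqrt k\rceil\}\le k,\qquad r=\frac{\eta k}{tL},$$
with $\eta$ a small absolute constant. It suffices to prove $\rho(k,k+t,\kappa)\ge r$ when $r\ge1$. We first show that every $W\in\mathcal W(\kappa)$ is close to a selection matrix outside a small block.

The off-diagonal part $G$ of $W^\top W$ is nonnegative and has $\|G\|\le\tau^2$. Every nonnegative matrix that is entrywise at most $G$ also has norm at most $\tau^2$. Call a row of $W$ *light* if all its entries are less than $4/5$, and *heavy* otherwise.

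*Light rows.* For a light row $w^\top$, the off-diagonal part of $ww^\top$ is at most $G$. Hence $\|w\|^2\le0.64+\tau^2\le0.65$. The orthogonal projector $P$ onto the range of $W$ satisfies $P\preceq WW^\top$ and $\sum_i(1-P_{ii})=t$. There are therefore at most $3t$ light rows.

The $k\times k$ Gram matrix of the light rows has rank at most $3t$, and differs from its diagonal by at most $\tau^2$ in norm. By Weyl's inequality, at most $3t$ of its diagonal entries exceed $\tau^2$. Let $F$ contain the light-row entries in those columns, and let $\Omega_1$ contain the remaining light-row entries. Then $F$ has at most $9t^2$ nonzero entries, and
$$\|\Omega_1\|\le\sqrt2\,\tau,\qquad\|\Omega_1\|_F\le\tau\sqrt{6t}.$$

*Heavy rows.* Let $D$ contain one largest entry from each heavy row, and let $\Omega_2$ contain the rest of those rows. The entries of $D$ lie in distinct columns, because $2(4/5)^2>\kappa^2$. Since $0\le D^\top\Omega_2\le G$ entrywise,
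$$\|\Omega_2\|\le\tfrac54\tau^2,\qquad\|\Omega_2\|_F\le\tfrac54\tau^2\sqrt k .$$

*Counting.* Rescale the columns so that the nonzero entries of $D$ equal one. Permute the columns so that these entries occupy columns $1,2,\dots$ in row order. This leaves $Q$ unchanged, and changes $\|Z\|_F$ and the preceding norms by constant factors only. The matrix $D$ is now determined by the set of light rows, so it has at most $(d+1)^{3t}$ possible values.

If $\|Q\|_F^2\le rt$, then (7) allows $\zeta^2=Ck$. With $\Omega=\Omega_1+\Omega_2$,
$$\|\Omega\|^2\zeta^2+\|\Omega\|_F\,\zeta\lesssim\tau^2k+\tau\sqrt{tk}\lesssim t^2 .$$
Thus Lemma 4 applies with $\nu=Ct^2$, and all the roundings lie in one family of size $\exp(C\nu L_d)$. Since $L_d\le2L$ and $k/r=tL/\eta$, condition (8) holds for small $\eta$. Lemmas 5 and 1 complete the proof. ∎

## Appendix B. Proof of Proposition 4

Let $\varepsilon_0$ be a small absolute constant. Since $\rho-1\ge1/k$, it suffices to prove that for $1/k\le\varepsilon\le\varepsilon_0$,
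$$\rho(k,\kappa)<1+\varepsilon\quad\Longrightarrow\quad\kappa\gtrsim\frac{\sqrt k}{\varepsilon L}.\tag{10}$$
Put $d=\lceil k/\varepsilon\rceil$, so that $L_d\lesssim L$.

**Choosing $V$.** Let $V$ be uniformly random, and let $G$ be a $k\times d$ standard Gaussian matrix. We may write $G=(GG^\top)^{1/2}V$ with independent factors. Then $\mathbb E(GG^\top)^{1/2}=\alpha I$, where
$$\alpha k=\mathbb E\|G\|_*\ge\frac{(\mathbb E\|G\|_F)^2}{\mathbb E\|G\|}\ge\frac{k\sqrt d}\pi .$$
By Jensen's inequality, every bounded set $\mathcal A$ of matrices satisfies
$$\mathbb E\sup_{A\in\mathcal A}\langle V,A\rangle\le\frac\pi{\sqrt d}\,\mathbb E\sup_{A\in\mathcal A}\langle G,A\rangle.\tag{11}$$

For $W^\top W\succeq I$, the polar factor $U_W=W(W^\top W)^{-1/2}$ is the Frobenius projection of $W$ onto the spectral unit ball. It is therefore $1$-Lipschitz in $W$. For orthogonal $O,O'$ it follows that
$$\|U_WO-U_{W'}O'\|_F^2\le2\|W-W'\|_F^2+2\|O-O'\|_F^2 .$$
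Now restrict $W$ further by $\sum_{i,l}|W_{il}|\le\beta$. Since $\|VU_W\|_*=\max_O\langle V^\top,U_WO\rangle$, inequality (11) and the Sudakov–Fernique inequality give
$$\mathbb E\sup_W\|VU_W\|_*\lesssim\frac{\beta\sqrt L+k^{3/2}}{\sqrt d}.$$
For $\beta=ck\sqrt{d/L}$, with $c$ and $\varepsilon_0$ small, this expectation is at most $k/10$.

Next apply (11) to the matrices $ab^\top$, where $a,b$ are unit vectors and $b$ has at most $k$ nonzero entries. Chevet's inequality and the Gaussian width of sparse vectors give
$$\mathbb E\max_{|S|\le k}\|V_S\|\lesssim\sqrt{(k/d)\ln(ed/k)}.$$
Also $\mathbb E\|V\mathbf 1\|^2=k$. Three applications of Markov's inequality now give a matrix $V$ with these properties:

* **(a)** If $W^\top W\succeq I$ and $\|VU_W\|_*\ge k/2$, then $\sum_{i,l}|W_{il}|>\beta$.
* **(b)** $\|V_S\|^2\lesssim\varepsilon\ln(1/\varepsilon)$ whenever $|S|\le k$.
* **(c)** $\|V\mathbf 1\|\le2\sqrt k$.

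**The instance.** Take
$$E=\begin{pmatrix}N/\sqrt t\\ \mathbf 1^\top(I-V^\top V)/\sqrt d\end{pmatrix},\qquad\|E\|_F^2\le2 .$$
If $\rho(k,\kappa)<1+\varepsilon$, Lemma 1 provides $W\in\mathcal W(\kappa)$ with $VW$ invertible and $\|\Phi\|_F^2\le2\varepsilon$.

**The first block forces large column sums.** We have
$$\|(VU_W)^{-1}\|_F^2=k+\|NW(VW)^{-1}\|_F^2\le k+2\varepsilon t\le3k .$$
Hölder's inequality gives $\|VU_W\|_*\ge k/\sqrt3$. By (a) and $W\ge0$,
$$\|W^\top\mathbf 1\|\ge\frac\beta{\sqrt k}\gtrsim\frac k{\sqrt{\varepsilon L}}.\tag{12}$$

**The last row limits the column sums.** Let $\phi^\top$ be the last row of $\Phi$, and put $x=V^\top(V\mathbf 1+\sqrt d\,\phi)$. The equation $EW=\Phi VW$ gives $W^\top\mathbf 1=W^\top x$.

By (c) and $\varepsilon d\le2k$, we have $\|x\|\le4\sqrt k$. By (b), any $k$ coordinates of $x$ have squared norm at most $Ck\varepsilon\ln(1/\varepsilon)$, which is less than $k/4$ for small $\varepsilon_0$. Hence fewer than $k$ coordinates of $x$ exceed $1/2$.

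Let $x'$ keep those coordinates and be zero elsewhere. Then $\|x'\|^2\lesssim k\varepsilon L$ and $x\le\frac12\mathbf 1+x'$. Since $W\ge0$, it follows that $0\le W^\top\mathbf 1\le2W^\top x'$. Therefore
$$\|W^\top\mathbf 1\|\le2\kappa\|x'\|\lesssim\kappa\sqrt{k\varepsilon L}.$$
Comparing with (12) proves (10). ∎

## References

[1] N. Zhou, Y. Xu, H. Cheng, J. Fang, W. Pedrycz, Global and local structure preserving sparse subspace learning: an iterative approach to unsupervised feature selection, arXiv:1506.01060.

[2] S. Wang, W. Pedrycz, Q. Zhu, W. Zhu, Subspace learning for unsupervised feature selection via matrix factorization, *Pattern Recognition* 48 (2015).

[3] R. Zass, A. Shashua, Nonnegative sparse PCA, *NIPS*, 2006.

[4] A. Deshpande, L. Rademacher, S. Vempala, G. Wang, Matrix approximation and projective clustering via volume sampling, *Theory of Computing* 2 (2006).

[5] A. Osinsky, Close to optimal column approximations with a single SVD, arXiv:2308.09068.

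[6] A. Cortinovis, D. Kressner, Adaptive randomized pivoting for column subset selection, DEIM, and low-rank approximation, arXiv:2412.13992.

[7] C. Boutsidis, P. Drineas, M. Magdon-Ismail, Near-optimal column-based matrix reconstruction, *SIAM J. Comput.* 43 (2014).

[8] M. Magdon-Ismail, C. Boutsidis, Optimal sparse linear auto-encoders and sparse PCA, arXiv:1502.06626.

[9] M. Asteris, D. Papailiopoulos, A. G. Dimakis, Orthogonal NMF through subspace exploration, *NIPS*, 2015.

[10] N. Gillis, A. Kumar, Exact and heuristic algorithms for semi-nonnegative matrix factorization, *SIAM J. Matrix Anal. Appl.* 36 (2015).

[11] J. E. Cohen, V. Leplat, Efficient algorithms for regularized nonnegative scale-invariant low-rank approximation models, arXiv:2403.18517.

[12] M. Dereziński, M. K. Warmuth, Reverse iterative volume sampling for linear regression, *J. Mach. Learn. Res.* 19 (2018).

[13] G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle*, 1980–81.

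[14] S. J. Szarek, Condition numbers of random matrices, *J. Complexity* 7 (1991).

[15] P. Youssef, A note on column subset selection, *Int. Math. Res. Not.* (2014).

[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[17] A. Kulesza, B. Taskar, Determinantal point processes for machine learning, *Found. Trends Mach. Learn.* 5 (2012).

[18] K. Ball, An elementary introduction to modern convex geometry, in *Flavors of Geometry*, Cambridge University Press, 1997.
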